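# Extremal Steady-State Properties of Random Liouvillians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how pure the steady state of an $N$-level open system can be made when its $r$ jump operators are independent complex Ginibre matrices and its Hamiltonian is chosen freely, with full knowledge of them. For every fixed $r\ge2$, we prove that the largest attainable steady-state eigenvalue is $N^{-s_r+o(1)}$, where $s_r\in(0,1)$ solves a variational problem in free probability. The same exponent determines the smallest attainable Rényi entropies of order $p\ge1$ to leading order. For $r\ge3$, every Hamiltonian gives purity $O(1/N)$. For $r=2$, this law fails: a time-independent Hamiltonian of bounded norm gives purity above $N^{-8/9}$, although none gives more than $N^{-1/3}$. For every $r\ge2$, in contrast with $r=1$, the long-time von Neumann entropy is $\log N-O(1)$, even under arbitrary time-dependent driving. All statements hold with probability tending to one as $N\to\infty$.

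## 1. Introduction

A quantum system in contact with a memoryless environment evolves according to $\partial_t\rho=\mathcal L(\rho)$, with

$$
\mathcal L(\rho)=-i[H,\rho]+\mathcal D(\rho),\qquad 
\mathcal D(\rho)=\sum_{\ell=1}^rW_\ell\rho W_\ell^\dagger-\tfrac12\{\Gamma,\rho\},\qquad 
\Gamma=\sum_{\ell=1}^rW_\ell^\dagger W_\ell . \tag{1}
$$

Random jump operators $W_\ell$ model an environment without special structure. The spectral support and the gap of such Liouvillians have been studied in [1–4]; see [5] for a review.

The steady state $\rho_0$ was examined by Sá, Ribeiro and Prosen [1], for a Gaussian Hamiltonian independent of the jump operators. They found numerically that the purity $\mathcal P_0=\mathrm{Tr}\,\rho_0^2$ is of order $1/N$ for $r\ge2$ at all dissipation strengths, whereas it can be of order one for $r=1$. They left the origin of the difference between one and several channels open. A similar $1/N$ law was found for random Kraus maps [6]. For random quantum channels with sufficiently many Kraus operators, singular-value estimates show rigorously that the fixed point is highly mixed [7].

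A separate line of work fixes the dissipator and asks which states some Hamiltonian can stabilise. Necessary conditions follow because $H$ drops out of the time derivative of $\mathrm{Tr}\,\rho^p$ [8, 9]. In [10], the problem is reduced to a control system for the eigenvalues of $\rho$. In particular, a pure state can be stabilised exactly when the jump operators have a common eigenvector. This criterion separates $r=1$ from generic $r\ge2$, but it does not exclude a purity arbitrarily close to one at large $N$.

The aim of this paper is to determine how far the $1/N$ law of [1] extends when the Hamiltonian is arbitrary. We prove a bound valid for all Hamiltonians and construct Hamiltonians that match its exponent. For complex Ginibre jump operators, the law holds for all Hamiltonians if and only if $r\ge3$. Its counterpart for the von Neumann entropy holds if and only if $r\ge2$. To our knowledge, neither threshold was known.

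The paper is organised as follows. Section 2 defines the ensemble and its large-$N$ limit. Section 3 introduces the exponents $s_r$, Section 4 states the results on steady states, and Section 5 concludes. The two theorems are proved in the Appendices.

## 2. Random dissipators with arbitrary Hamiltonians

The $W_\ell$ are independent $N\times N$ matrices with independent centred complex Gaussian entries, $\mathbb E|(W_\ell)_{jk}|^2=1/N$. Up to the unit of time, this is the case $\beta=2$ of [1]. Removing the traces of the $W_\ell$, as done there, only shifts $H$ by a bounded term. In our units the Hamiltonian of [1] has norm close to $2\sqrt r/g_{\rm eff}^2$, where $g_{\rm eff}$ is the effective dissipation strength. Here $H$ is any Hermitian matrix and may depend on $W=(W_1,\dots,W_r)$.

Throughout, $r$ is fixed, and "with high probability" means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm.

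Let $\mathcal F$ be the full Fock space whose orthonormal basis consists of the words in $2r$ letters, and let $\Omega$ be the empty word. The operators $a_\ell,b_\ell$ that prepend a letter satisfy

$$
a_\ell^\dagger a_m=b_\ell^\dagger b_m=\delta_{\ell m},\qquad a_\ell^\dagger b_m=0,\qquad P+Q\le1, \tag{2}
$$

where $P=\sum_\ell a_\ell a_\ell^\dagger$ and $Q=\sum_\ell b_\ell b_\ell^\dagger$. The operators $c_\ell=a_\ell+b_\ell^\dagger$ form a free circular family $c$. A *polynomial* will mean a noncommutative polynomial in $r$ operators and their adjoints. The vectors $f(c)\Omega$, with $f$ a polynomial, are dense in $\mathcal F$. We let all these operators act also on $\mathcal K=\mathcal F\otimes\ell^2$.

We use two known results.

**(F1)** [11] For every polynomial $f$, $N^{-1}\mathrm{Tr}f(W)\to\langle\Omega,f(c)\Omega\rangle$ in probability.

**(F2)** [12, Theorem 1.1, applied to the Hermitian and anti-Hermitian parts of the $W_\ell$] Let $0<\epsilon\le1$, and let $f$ be a nonzero polynomial with $d\times d$ matrix coefficients. There is $\kappa_0>0$, depending only on $r$ and the degree of $f$, such that if $d\le e^{\kappa_0N\epsilon^2}$, then

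$$
\mathbb P\big[\|f(W)\|\ge(1+\epsilon)\|f(c)\|\big]\le \frac{N}{\kappa_0\epsilon}\,e^{-\kappa_0N\epsilon^2}.
$$

In particular, the event $\mathcal B=\{\max_\ell\|W_\ell\|\le3\}$ has high probability.

## 3. Critical exponents

Take bounded operators $T=(T_1,\dots,T_r)$, a finite-rank operator $\sigma\ge0$, and $0<s<1$. Define

$$
F_s(T,\sigma)=\sum_\ell\mathrm{Tr}\big(\sigma^sT_\ell\sigma^{1-s}T_\ell^\dagger-\sigma T_\ell^\dagger T_\ell\big)
=\sum_{\ell,j,k}|(T_\ell)_{jk}|^2\big(\sigma_j^s\sigma_k^{1-s}-\sigma_k\big). \tag{3}
$$

The last sum is over a complete eigenbasis of $\sigma$. The function $F_s$ is homogeneous of degree one in $\sigma$ and convex in $s$. It satisfies $|F_s|\le\sum_\ell\|T_\ell\|^2\,\mathrm{Tr}\,\sigma$.

This function is the growth rate of a Schatten norm. For any locally integrable Hamiltonian $H(t)$, differentiation gives, for almost every $t$,

$$
\frac{d}{dt}\|\rho\|_p=\|\rho\|_p\,F_s\!\left(W,\frac{\rho^p}{\mathrm{Tr}\,\rho^p}\right),\qquad p=\frac1{1-s}. \tag{4}
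$$

The optimal rate in the free model is

$$
\omega_r(s)=\sup\{F_s(c,\sigma):\ \sigma\text{ a finite-rank density matrix on }\mathcal K\}. \tag{5}
$$

**Theorem 1.** *For $r\ge2$, the function $\omega_r$ has a unique zero $s_r\in(0,1)$. It is negative on $(0,s_r)$ and positive on $(s_r,1)$. Moreover,*

$$
\frac16<s_2<\frac49,\qquad s_r>\frac12\ \ (r\ge3),\qquad 1-s_r\sim\frac{2\sqrt2}{\sqrt r\,\log r}\ \ (r\to\infty).
$$

The proof, in Appendix A, gives the inequality $6\,\omega_r(1/6)\le2-\frac{151}{150}r$. Each channel contributes its own loss to the right-hand side. The gain is shared among all channels, through the constraint $P+Q\le1$. Two channels are already enough for the loss to dominate.

## 4. Steady-state properties

**Theorem 2.** *Fix $r\ge2$ and $s\in(0,1)$, and let the $W_\ell$ be as in Section 2. There is a constant $C=C(r,s)$ such that the following hold with high probability.*

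*(a) If $s<s_r$ and $p=1/(1-s)$, then for every locally integrable Hamiltonian $H(t)$, every initial state and every $t\ge0$,*

$$
\|\rho(t)\|_p\le e^{-|\omega_r(s)|t/2}\,\|\rho(0)\|_p+CN^{-s}.
$$

*In particular, every steady state of every Hamiltonian satisfies $\|\rho_0\|_p\le CN^{-s}$.*

*(b) If $s>s_r$, there is a time-independent Hamiltonian with $\|H\|\le C$ all of whose steady states have an eigenvalue at least $C^{-1}N^{-s}$.*

Part (a) is proved in Appendix B. The main step shows that the bound (5) holds approximately for $W$, uniformly over states whose rank is a small fraction of $N$. Part (b) is proved in Appendix C. There, many copies of one state with $F_s>0$ are arranged into a ladder of subspaces of geometrically decreasing dimension, and the Hamiltonian makes the dissipator pump probability up this ladder.

Let $S_p=-\frac p{p-1}\log\|\rho\|_p$ be the Rényi entropy, with $S_1$ the von Neumann entropy and $S_\infty=-\log\|\rho\|$. Let $S_p^{\min}$ be its infimum over all Hamiltonians and all their steady states.

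**Corollary 3.** *Fix $r\ge2$ and put $p_r=1/(1-s_r)$. For fixed $1\le p<p_r$, we have $S_p^{\min}\ge\log N-C$ with high probability. For fixed $p_r\le p\le\infty$,*

$$
\frac{S_p^{\min}}{\log N}\longrightarrow\frac{s_r}{1-1/p}\qquad\text{in probability.}
$$

*Proof.* The first claim follows from Theorem 2(a) and $S_1\ge S_p$. For the second, use $\|\rho_0\|\le\|\rho_0\|_p\le\|\rho_0\|_{p'}$ for $p'<p_r$, and let $s\to s_r$ from both sides in Theorem 2. ∎

By Theorem 2(a), the same lower bounds on entropies hold under arbitrary driving at all times $t\ge C\log N$.

The purity corresponds to $p=2$, and Theorem 1 gives $p_2<2<p_r$ for $r\ge3$. Table 1 collects the consequences. Its first row is known [10]: if $W_1\psi=\lambda\psi$, then $H=\frac i2(\lambda W_1^\dagger-\bar\lambda W_1)$ makes $|\psi\rangle\langle\psi|$ stationary.

**Table 1.** Extremal steady states over all Hamiltonians.

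| $r$ | Exponent | Largest purity | Smallest von Neumann entropy |
|---|---|---|---|
| $1$ | – | $1$ | $0$ |
| $2$ | $1/6<s_2<4/9$ | $N^{-2s_2+o(1)}$ | $\log N-O(1)$ |
| $\ge3$ | $1/2<s_r<1$ | $\Theta(1/N)$ | $\log N-O(1)$ |

For $r\ge3$, we also obtain the scaling $\mathcal P_0-1/N\asymp1/N$ observed in [1] at fixed $g_{\rm eff}$, now for every Hamiltonian of bounded norm. The upper bound is in Table 1. For the lower bound, (F1) gives $N\|\mathcal L(\mathbb 1/N)\|_2^2\to2r$. On $\mathcal B$ we have $\|\mathcal L(\mathbb 1/N)\|_2\le(2\|H\|+18r)\|\rho_0-\mathbb 1/N\|_2$, and $\|\rho_0-\mathbb 1/N\|_2^2=\mathcal P_0-1/N$.

## 5. Conclusions

One exponent, $s_r$, measures how far coherent control can oppose $r$ complex Ginibre channels. Two channels keep the von Neumann entropy within a constant of its maximum, and three are needed to keep the purity of order $1/N$. No fixed number keeps all eigenvalues of order $1/N$, since $s_r<1$.

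For $r=2$, our example does not contradict the numerics of [1], where $H$ is independent of the jump operators. It shows that any proof of the $1/N$ law in that case must use more about $H$ than a bound on its norm. We have not found $s_r$ in closed form, and we have not treated real jump operators.

## Appendices

Appendix A proves Theorem 1. Appendices B and C prove the two parts of Theorem 2. Auxiliary notation is local to each subsection.

## Appendix A. Estimates of the exponents

For each $\sigma$, the convex function $s\mapsto F_s(c,\sigma)$ has a nonpositive limit as $s\to0$. Hence $\omega_r$ is convex and continuous on $(0,1)$, and $\omega_r(s)/s$ is nondecreasing. We show below that, for $r\ge2$, $\omega_r(1/6)<0$ and $\omega_r$ is positive near $1$. This gives the unique zero and the signs in Theorem 1.

The upper bounds complete squares using (2), in the spirit of Lehner's computation of norms of free operators [13].

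### A.1. Two or more channels

Put $u=2t-\frac76$ and $v=2+\frac4{25}t$. We claim that, for $t\ge0$ and $\alpha,\alpha'\in\mathbb C$,

$$
6(t^{1/6}-1)\,|\alpha+\alpha'|^2\le u|\alpha|^2+v|\alpha'|^2. \tag{A.1}
$$

The right-hand side equals $\big(uv|\alpha+\alpha'|^2+|u\alpha-v\alpha'|^2\big)/(u+v)$, and $u+v>0$. It therefore suffices to show that $6(t^{1/6}-1)\le h(t):=uv/(u+v)$.

*The range $t\le1$.* We have $h\ge2u/(u+2)$. With $t=w^6$, it is then enough that

$$
\phi(w)=\big(w^6+\tfrac5{12}\big)(4-3w)\ge1\qquad(0\le w\le1).
$$

On $[20/21,1]$ both factors are at least one. On $[0,20/21]$ the function $\phi$ is convex, with $\phi'(3/5)<0<\phi'(2/3)<0.07$ and $\phi(2/3)>1.008$. Its minimum there exceeds $1.008-0.07/15>1$.

*The range $t\ge1$.* The concave function $6(t^{1/6}-1)$ lies below its tangent lines

$$
l_1(t)=(5/6)^5\,t,\qquad l_2(t)=\tfrac32+(2/3)^5\,t .
$$

The function $h$ is concave, being half the harmonic mean of two positive affine functions. Its slope decreases to $4/27>(2/3)^5$. Also,

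$$
h(1)>0.6>l_1(1),\qquad h(11/2)>2.227>l_2(11/2)>l_1(11/2).
$$

Thus $h\ge l_1$ on $[1,11/2]$ and $h\ge l_2$ on $[11/2,\infty)$. This proves (A.1).

Now take $t=\sigma_j/\sigma_k$, $\alpha=(a_\ell)_{jk}$ and $\alpha'=(b_\ell^\dagger)_{jk}$, and multiply (A.1) by $\sigma_k$. The resulting inequality extends to $\sigma_k=0$ by continuity. Summing over $\ell,j,k$ and using (2), we obtain

$$
6F_{1/6}(c,\sigma)\le2\,\mathrm{Tr}\,\sigma(P+Q)-\tfrac76r+\tfrac4{25}r\le2-\tfrac{151}{150}r .
$$

Hence $\omega_r(1/6)<0$ for $r\ge2$.

### A.2. Three or more channels

Let $\xi=\sigma^{1/2}$. In this subsection all norms are Hilbert–Schmidt norms, and $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{Tr}X^\dagger Y$, summed over $\ell$ for tuples. Define the tuples

$$
v_1=(a_\ell\xi),\qquad v_2=(b_\ell^\dagger\xi),\qquad v_3=(\xi a_\ell),\qquad v_4=(\xi b_\ell^\dagger).
$$

By (2) and cyclicity of the trace,

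$$
\|v_1\|^2=\|v_4\|^2=r,\qquad\|v_2\|^2+\|v_3\|^2\le1,\qquad\langle v_1,v_4\rangle=\langle v_2,v_3\rangle. \tag{A.2}
$$

Moreover, $F_{1/2}=\langle v_3+v_4,v_1+v_2\rangle-\|v_1+v_2\|^2$.

Take $r=3$ and put $y=v_2+\frac37v_1$. The last identity in (A.2) gives

$$
F_{1/2}=\langle v_3,v_1+\tfrac{11}7v_2\rangle+\langle v_4,y\rangle-\|v_1+v_2\|^2 .
$$

Bound the first term by $\|v_3\|^2+\frac14\|v_1+\frac{11}7v_2\|^2$ and expand. The result is

$$
F_{1/2}\le-\tfrac{72}{49}+\tfrac{152}{147}\|v_2\|^2+\|v_3\|^2+\langle v_4,y\rangle-\tfrac{17}{12}\|y\|^2. \tag{A.3}
$$

The plain Cauchy–Schwarz bound on $\langle v_4,y\rangle$ is not sufficient. We improve it using the hermiticity of $\xi$.

The operator $J=3^{-1/2}\sum_\ell b_\ell a_\ell$ is an isometry. Set $E=JJ^\dagger\le Q$, $E'=Q-E$ and $\lambda=3\sqrt3/7$, and define

$$
Y=\sum_\ell b_\ell y_\ell=Q\xi+\lambda J\xi,\qquad B=\sum_\ell b_\ell\xi b_\ell^\dagger .
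$$

Then $\|Y\|=\|y\|$, $\|B\|^2=3$ and $B=B^\dagger=QBQ$. Split $YQ=S+A$ into its Hermitian and anti-Hermitian parts. We have

$$
\langle v_4,y\rangle=\langle B,S\rangle,\qquad E'SE'=E'\xi E',\qquad EAE'=\tfrac\lambda2J\xi E' .
$$

Therefore $\|A\|^2\ge2\|EAE'\|^2\ge\frac{27}{98}\|E'SE'\|^2$. Since $\|y\|^2\ge\|S\|^2+\|A\|^2$, this gives

$$
\|y\|^2\ge\tfrac{125}{98}\|E'SE'\|^2+\|S-E'SE'\|^2 .
$$

The weighted Cauchy–Schwarz inequality now yields $\langle v_4,y\rangle^2\le\theta\|y\|^2$, where

$$
\theta=\tfrac{98}{125}\|E'BE'\|^2+\|B-E'BE'\|^2=\tfrac{294}{125}+\tfrac{27}{125}\|B-E'BE'\|^2 .
$$

Because $J^\dagger B=3^{-1/2}\sum_\ell a_\ell^\dagger\xi b_\ell^\dagger$, we have $\|B-E'BE'\|^2\le2\|EB\|^2=\frac23\|v_3\|^2$. The last two terms of (A.3) are thus at most

$$
\tfrac3{17}\theta\le\tfrac{882}{2125}+\tfrac{54}{2125}\|v_3\|^2 .
$$

Since $1+\frac{54}{2125}<\frac{152}{147}$, (A.2) and (A.3) give

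$$
F_{1/2}\le-\tfrac{72}{49}+\tfrac{152}{147}+\tfrac{882}{2125}<-\tfrac1{50}.
$$

Only the relations (2) were used, so this bound applies to any three of $r\ge3$ channels. Averaging over triples gives $\omega_r(1/2)\le-r/150$, and hence $s_r>1/2$.

### A.3. Trial states

Take $x,y\ge0$ with $r(x^2+y^2)<1$, and put $g=\sum_\ell(y\,a_\ell b_\ell-x\,b_\ell a_\ell)$. Then $g^\dagger g=r(x^2+y^2)<1$. The unit vector $\psi\propto(1-g)^{-1}\Omega$ contains only words of even length, and it satisfies

$$
a_\ell^\dagger\psi=y\,b_\ell\psi,\qquad b_\ell^\dagger\psi=-x\,a_\ell\psi .
$$

For a sequence $w=\ell_1\cdots\ell_m$, put $\psi_w=b_{\ell_1}\cdots b_{\ell_m}\psi$. These vectors are orthonormal. Indeed, by (2) it suffices to check that $\langle\psi_{\ell w},\psi\rangle=-x\langle\psi_w,a_\ell\psi\rangle$ vanishes. This follows from (2) if $w$ is nonempty, and from parity otherwise.

We have $c_\ell\psi=(1-x)a_\ell\psi$ and $c_\ell\psi_{mw}=a_\ell\psi_{mw}+\delta_{\ell m}\psi_w$. It follows that:

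- The total rate $\sum_\ell\|c_\ell\psi_w\|^2$ equals $r(1-x)^2$ for $|w|=0$, $r+1+2y$ for $|w|=1$, and $r+1$ for $|w|\ge2$.
- The amplitude $\langle\psi_w,c_\ell\psi_{\ell w}\rangle$ equals $1+y$ for $|w|=0$, and $1$ otherwise.

Let $\sigma=\sum_{|w|\le n}z^{|w|}|\psi_w\rangle\langle\psi_w|$ with $z>0$. Keeping only these amplitudes in the positive part of (3), we find

$$
F_s(c,\sigma)\ge r\Big[(1+y)^2z^{1-s}-(1-x)^2-(r+1+2y)z\Big]+\sum_{m=2}^n(rz)^m\big(z^{-s}-r-1\big). \tag{A.4}
$$

For any $r$, choose $n=1$, $y=0$, $x>0$ and $z$ small. The bracket is positive for $s$ close to $1$, so $\omega_r$ is positive there.

For $r=2$ and $s=4/9$, choose $n=1$, $x=2/3$, $y=2/9$ and $z=(0.7)^9$. The bracket equals

$$
\tfrac{121}{81}(0.7)^5-\tfrac19-\tfrac{31}9(0.7)^9>0.2510-0.1112-0.1390>0 .
$$

Hence $s_2<4/9$.

### A.4. Many channels

Let $1-s=\delta=\kappa/(\sqrt r\log r)$, with $\kappa>0$ fixed and $r\to\infty$.

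In (A.4), take $x=y=(2r+1)^{-1/2}$ and $z=\zeta/r$ with $0<\zeta<1$, and let $n\to\infty$. The right-hand side tends to

$$
r\big[(1+y)^2z^\delta-(1-x)^2\big]-2y\zeta+\frac{\zeta}{1-\zeta}\big(rz^\delta-r-1\big)=\sqrt r\Big(2\sqrt2-\frac\kappa{1-\zeta}+o(1)\Big).
$$

Choosing $\zeta$ small shows that $\omega_r(s)>0$ for large $r$ whenever $\kappa<2\sqrt2$.

For the converse, let $\sigma$ be any finite-rank density matrix, and use the tuples $v_i$ of A.2. By (A.2),

$$
m_0:=\sum_\ell\mathrm{Tr}\,\sigma c_\ell c_\ell^\dagger=\|v_3+v_4\|^2\ge(\sqrt r-1)^2,\qquad m_1:=\langle v_3+v_4,v_1+v_2\rangle\le2\sqrt r+1 .
$$

Hölder's inequality bounds the positive part of (3) by $m_0^{1-2\delta}m_1^{2\delta}$. With $g=\sum_\ell(a_\ell b_\ell-b_\ell a_\ell)$ we have $g^\dagger g=2r$, so

$$
\sum_\ell[c_\ell,c_\ell^\dagger]=P-Q+g+g^\dagger\le1+2\sqrt{2r}.
$$

For large $r$, therefore,

$$
\omega_r(s)\le1+2\sqrt{2r}-(\sqrt r-1)^2\left[1-\Big(\frac{2\sqrt r+1}{(\sqrt r-1)^2}\Big)^{2\delta}\right]=\sqrt r\,\big(2\sqrt2-\kappa+o(1)\big).
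$$

This is negative if $\kappa>2\sqrt2$, which completes the proof of Theorem 1. ∎

## Appendix B. The bound for all Hamiltonians

Fix $s\in(0,1)$ and write $\omega=\omega_r(s)$.

### B.1. Flat states of small rank

**Lemma B.1.** *For all $L,\epsilon>0$ there is $\eta>0$ such that the following holds with high probability. Every $\sigma\ge0$ on $\mathbb C^N$ of rank at most $\eta N$, whose nonzero eigenvalues lie within a factor $e^L$ of each other, satisfies*

$$
F_s(W,\sigma)\le(\omega+4\epsilon)\,\mathrm{Tr}\,\sigma .
$$

*Proof.* Constants may depend on $r,s,L,\epsilon$, but not on the rank $d$. By homogeneity, we may write $\sigma=V\Sigma V^\dagger$, where $V$ is an isometry defined on $\mathbb C^d$ and $\Sigma$ is diagonal with entries in $[1,e^L]$.

Consider parameters $\vartheta=(\Sigma,Y_1,\dots,Y_r)$, where the $Y_\ell$ are $d\times d$ matrices with $\|Y_\ell\|\le3$. For $T=W$ or $T=c$, put

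$$
G_\vartheta(T,V)=F_s(T,V\Sigma V^\dagger)-\sum_\ell\big\|\Sigma^{s/2}(V^\dagger T_\ell V-Y_\ell)\Sigma^{(1-s)/2}\big\|_2^2,
$$

and let $G_\vartheta(T)$ be the supremum over isometries $V$. Then $G_\vartheta(c)\le\omega\,\mathrm{Tr}\,\Sigma$. On $\mathcal B$, the choice $Y_\ell=V^\dagger W_\ell V$ is allowed and gives $G_\vartheta(W,V)=F_s(W,\sigma)$. Since $d\le\mathrm{Tr}\,\Sigma$, it suffices to show that, with high probability,

$$
G_\vartheta(W)\le G_\vartheta(c)+4\epsilon d\qquad\text{for all }d\le\eta N\text{ and all }\vartheta. \tag{B.1}
$$

Expanding the square, with $\alpha_\ell=\Sigma^{1-s}Y_\ell^\dagger\Sigma^s$, gives

$$
G_\vartheta(T,V)=\sum_\ell\Big[2\,\mathrm{Re}\,\mathrm{Tr}(\alpha_\ell V^\dagger T_\ell V)-\mathrm{Tr}(\alpha_\ell Y_\ell)-\mathrm{Tr}(\Sigma V^\dagger T_\ell^\dagger T_\ell V)\Big]. \tag{B.2}
$$

This equals $\langle v,X(T)v\rangle$, where $v=\sum_je_j\otimes Ve_j$ and $X$ is a self-adjoint quadratic polynomial whose $d\times d$ coefficients have bounded norm. Let $K$ be a constant with $\|X(c)\|\le K$.

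*Step 1: duality.* For a $d\times d$ matrix $R\ge0$, let $\varphi(R)$ be the supremum of $\langle v,X(c)v\rangle$ over all $v\in\mathbb C^d\otimes\mathcal K$ with $\mathrm{Tr}_{\mathcal K}|v\rangle\langle v|=R$. The function $\varphi$ is finite and positively homogeneous. It is superadditive, because $c\oplus c$ on $\mathcal K\oplus\mathcal K$ is unitarily equivalent to $c$ on $\mathcal K$. Hence it is concave and has a supergradient $Z$ at $R=\mathbb 1$. By homogeneity, $\varphi(R)\le\mathrm{Tr}\,ZR$, with equality at $R=\mathbb 1$. Thus

$$
X(c)\le Z\otimes\mathbb 1,\qquad\mathrm{Tr}\,Z=G_\vartheta(c),\qquad Z\ge-K .
$$

To control the norm of $Z$, put $\Lambda=K+K^2/\epsilon$ and $f(x)=\Lambda x/(\Lambda+x)$. On $(-\Lambda,\infty)$ this function is operator monotone and satisfies $f(x)\le\min(x,\Lambda)$. On $[-K,K]$ it satisfies $f(x)\ge x-\epsilon$. So $Z'=f(Z)$ obeys

$$
X(c)\le Z'\otimes\mathbb 1+\epsilon,\qquad \mathrm{Tr}\,Z'\le G_\vartheta(c),\qquad Z'\le\Lambda .
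$$

*Step 2: one value of $\vartheta$.* Evaluated at $c$, the polynomial $X-Z'\otimes\mathbb 1+K+\Lambda$ lies between $0$ and $K+\Lambda+\epsilon$. By (F2), $X(W)\le Z'\otimes\mathbb 1+2\epsilon$ with probability tending to one, uniformly in $d\le N$ and $\vartheta$. For large $N$, the event $\mathcal B\cap\{G_\vartheta(W)\le G_\vartheta(c)+2\epsilon d\}$ therefore has probability at least $1/2$.

By (B.2), $G_\vartheta$ is $C\sqrt d$-Lipschitz on $\mathcal B$ in the Hilbert–Schmidt norm. By Gaussian isoperimetry, $W$ lies at distance more than $t$ from a set of probability at least $1/2$ with probability at most $e^{-Nt^2}$. Hence

$$
\mathbb P\big[\mathcal B\cap\{G_\vartheta(W)>G_\vartheta(c)+3\epsilon d\}\big]\le e^{-dN/C_1}.
$$

*Step 3: all values of $\vartheta$.* Both $G_\vartheta(c)$ and, on $\mathcal B$, $G_\vartheta(W)$ are $Cd$-Lipschitz in $\vartheta$ for the operator norm. The parameter set is bounded in this norm and has real dimension at most $(2r+1)d^2$. It therefore has an $\epsilon/(2C)$-net of size at most $e^{C_2d^2}$. So (B.1) fails with probability at most

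$$
\mathbb P[\mathcal B^c]+\sum_{1\le d\le\eta N}e^{C_2d^2-dN/C_1}.
$$

This tends to zero for $\eta=\min\{1,1/(2C_1C_2)\}$. ∎

### B.2. Proof of Theorem 2(a)

We pass to arbitrary states by a localisation of IMS type in the logarithm of the eigenvalues. Work on $\mathcal B$ and on the event of Lemma B.1.

Given a density matrix $\sigma$, let $\sigma^{(\theta)}$ be its part with eigenvalues in $[e^\theta,e^{\theta+L}]$. Then $\sigma=\int\sigma^{(\theta)}\,d\theta/L$. Two nonzero eigenvalues lie in the same window for a set of $\theta$ of length at least $L-|\log(\sigma_j/\sigma_k)|$. Also,

$$
\sigma_j^s\sigma_k^{1-s}\,|\log(\sigma_j/\sigma_k)|\le\frac{\sigma_j+\sigma_k}{\min(s,1-s)} .
$$

Hence (3) gives

$$
F_s(W,\sigma)\le\int F_s(W,\sigma^{(\theta)})\frac{d\theta}L+\frac{18r}{L\min(s,1-s)} .
$$

Choose $L$ so that the last term is at most $\epsilon$.

If $e^\theta\ge1/(\eta N)$, then $\sigma^{(\theta)}$ has rank at most $\eta N$, and Lemma B.1 applies. The other windows contain only eigenvalues below $e^L/(\eta N)$, and for them we use $F_s\le9r\,\mathrm{Tr}\,\sigma^{(\theta)}$. Thus

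$$
F_s(W,\sigma)\le\omega+5\epsilon+C\sum_{\sigma_j\le e^L/(\eta N)}\sigma_j\le\omega+5\epsilon+C'N^{-s}\,\mathrm{Tr}\,\sigma^{1-s}.
$$

For $s<s_r$ we have $\omega<0$, and we take $\epsilon=|\omega|/10$. If $\sigma=\rho^p/\mathrm{Tr}\,\rho^p$, then $\mathrm{Tr}\,\sigma^{1-s}=1/\|\rho\|_p$. So (4) gives

$$
\frac d{dt}\|\rho\|_p\le-\frac{|\omega|}2\|\rho\|_p+C'N^{-s}.
$$

Integrating this inequality proves Theorem 2(a). ∎

## Appendix C. Construction of the Hamiltonian

Fix $s>s_r$. The adjoint generator is $\mathcal L^\dagger(O)=i[H,O]+\mathcal D^\dagger(O)$, where $\mathcal D^\dagger(O)=\sum_\ell W_\ell^\dagger OW_\ell-\frac12\{\Gamma,O\}$. We construct a Hamiltonian $H$ of bounded norm, an observable $O$, and a projection $\Pi_{\rm top}$ of bounded rank such that

$$
\mathcal L^\dagger(O)\ge C^{-1}\mathbb 1-CN^s\,\Pi_{\rm top}. \tag{C.1}
$$

Every steady state has $\mathrm{Tr}\,\rho_0\mathcal L^\dagger(O)=0$. So (C.1) gives $\mathrm{Tr}\,\rho_0\Pi_{\rm top}\ge C^{-2}N^{-s}$, which proves Theorem 2(b). We work on $\mathcal B$ throughout.

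### C.1. Two lemmas

Let $\mathcal X$ be the set of polynomials $\{1,\ T_\ell,\ T_\ell^\dagger,\ \sum_\ell T_\ell^\dagger T_\ell\}$.

**Lemma C.1.** *Fix an isometry $V:\mathbb C^d\to\mathcal K$ and $\delta>0$. There is $\eta>0$ such that, with high probability, there are at least $\eta N$ isometries $V_i:\mathbb C^d\to\mathbb C^N$ satisfying, for all $x\in\mathcal X$,*

$$
\|V_i^\dagger x(W)V_i-V^\dagger x(c)V\|\le\delta,\qquad V_i^\dagger x(W)V_{i'}=0\quad(i\ne i').
$$

*Proof.* Approximate the $j$th column of $V$ by $\bigoplus_{\nu=1}^{m}f_{j\nu}(c)\Omega$, with polynomials $f_{j\nu}$. Let $\mathcal Q$ be the set of all $f_{j\nu}^\dagger xf_{j'\nu'}$ with $x\in\mathcal X$. It is finite and closed under adjoints. Fix $\delta'>0$. By (F1), with high probability, $N^{-1}\mathrm{Tr}f(W)$ is within $\delta'$ of $\langle\Omega,f(c)\Omega\rangle$ for all $f\in\mathcal Q$.

Choose unit vectors $\chi_1,\chi_2,\dots$ successively. We take $\chi_n$ in the subspace $\mathcal E_n$ orthogonal to all $f(W)\chi_{n'}$ with $f\in\mathcal Q$ and $n'<n$. For $n\le\eta'N$, this subspace has codimension at most $|\mathcal Q|\eta'N$. For a uniformly random unit vector $\chi\in\mathcal E_n$, the variable $\langle\chi,f(W)\chi\rangle$ has mean $N^{-1}\mathrm{Tr}f(W)+O(\eta')$ and variance $O(1/N)$. If $\eta'$ is small, Chebyshev's inequality therefore lets us arrange that

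$$
|\langle\chi_n,f(W)\chi_n\rangle-\langle\Omega,f(c)\Omega\rangle|\le3\delta'\qquad(f\in\mathcal Q).
$$

Divide these vectors into groups $(\chi_{i1},\dots,\chi_{im})$. Let $\tilde V_i$ be the matrix with columns $\sum_\nu f_{j\nu}(W)\chi_{i\nu}$. The matrix elements of $x(W)$ between different groups vanish exactly. Within a group, they are as close to those of $V^\dagger x(c)V$ as we wish. Take $V_i=\tilde V_i(\tilde V_i^\dagger\tilde V_i)^{-1/2}$. ∎

The second lemma is due to Fong [14]. We include the short proof.

**Lemma C.2.** *Every traceless Hermitian matrix $A$ equals $i[Y,X]$ for some Hermitian $X,Y$ with $\|Y\|\le1$ and $\|X\|\le4\|A\|$.*

*Proof.* Assume $\|A\|=1$. Order the eigenvalues so that their partial sums $t_j$ lie in $[0,2]$. To do this, append a negative eigenvalue when the current sum is at least $1$, and otherwise a nonnegative one if any remains. In the corresponding eigenbasis, $S=\sum_j\sqrt{t_j}\,|j+1\rangle\langle j|$ satisfies $[S^\dagger,S]=A$ and $\|S\|\le\sqrt2$. Write $S=S_1+iS_2$ with $S_1,S_2$ Hermitian, and take $Y=S_1/\sqrt2$ and $X=2\sqrt2\,S_2$. ∎

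### C.2. The ladder of subspaces

Since $\omega_r(s)>0$, there is $\sigma=\sum_{j=1}^d\sigma_j|\psi_j\rangle\langle\psi_j|$, with orthonormal $\psi_j$, such that $F:=F_s(c,\sigma)>0$. By continuity and homogeneity, we may assume that $\sigma_j=q^{h_j}$ for some $q>1$ and integers $h_j\ge0$. Put $h=\max_jh_j$ and

$$
t_{jk}=\sum_\ell|\langle\psi_j,c_\ell\psi_k\rangle|^2,\qquad D_k=\sum_jt_{jk}\,q^{s(h_j-h_k)}-\sum_\ell\|c_\ell\psi_k\|^2 .
$$

Then $F=\sum_kq^{h_k}D_k$. There is a pair $(j_0,k_0)$ with $t_{j_0k_0}>0$ and $h_{j_0}>h_{k_0}$, since otherwise every $D_k$ would be nonpositive.

Lemma C.1 provides $\eta N$ copies of $(\psi_1,\dots,\psi_d)$ in $\mathbb C^N$. Define $\epsilon$ by $\epsilon\sum_kq^{h_k}=F/2$. Take $\delta$ so small that, in each copy, the analogue of $D_k$ computed with $W$ is at least $D_k-\epsilon$, and the analogue of $t_{j_0k_0}$ is at least $t_{j_0k_0}/2$.

Let $M$ be a large constant. For each integer $u\in[-h,n_*]$, assign the *offset* $u$ to $\lceil Mq^{n_*-u}\rceil$ copies. Here $n_*$ is the largest integer for which this uses at most $\eta N$ copies, so that $q^{n_*}\asymp N$. The $j$th vector of a copy with offset $u$ has *level* $u+h_j$.

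For $1\le n\le n_*+h$, let $\Pi_n$ project onto the span of the vectors of level $n$. Put

$$
\Pi=\sum_{n\ge1}\Pi_n,\qquad\Pi_0=\mathbb 1-\Pi,\qquad\Pi_{\rm top}=\sum_{n>n_*}\Pi_n,\qquad R=\sum_{n\ge0}q^{sn}\Pi_n,\qquad O_0=R-\mathbb 1 .
$$

Then $\mathrm{Tr}\,\Pi_n\le Cq^{n_*-n}$ for all $n\ge0$, so $\Pi_{\rm top}$ has bounded rank. Because different copies are exactly decoupled,

$$
\Pi_nW_\ell\Pi_m=\Pi_n\Gamma\Pi_m=0\qquad\text{if }n,m\ge1\text{ and }|n-m|>h. \tag{C.2}
$$

Define

$$
A_0=\tfrac12(q^s-1)\sum_\ell\Pi_0W_\ell^\dagger\Pi W_\ell\Pi_0,\qquad A_n=\Pi_n\mathcal D^\dagger(O_0)\Pi_n\quad(n\ge1),
$$

and let $\mu_n=\mathrm{Tr}A_n/\mathrm{Tr}\,\Pi_n$. By (C.2), $|\mu_n|\le\|A_n\|\le Cq^{sn}$ for all $n$. We claim that

$$
\mu_n\ge C^{-1}q^{sn}\qquad(0\le n\le n_*). \tag{C.3}
$$

For $n=0$, consider the copies with offset $-h_{k_0}$, whose number is of order $N$. In each of them, vector $k_0$ lies in the range of $\Pi_0$ and vector $j_0$ lies in the range of $\Pi$. So each contributes at least a fixed positive amount to $\mathrm{Tr}A_0$.

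For $1\le n\le n_*$, note that $\mathcal D^\dagger(O_0)=\mathcal D^\dagger(R)$. A vector of level $m$ is an eigenvector of $R$ with eigenvalue at least $q^{sm}$, also when $m\le0$. Hence, if $\phi$ is the $k$th vector of a copy and has level $n$,

$$
\langle\phi,\mathcal D^\dagger(R)\phi\rangle\ge q^{sn}(D_k-\epsilon).
$$

There are $\lceil Mq^{n_*-n+h_k}\rceil$ such vectors. Summing over $k$ gives

$$
\mathrm{Tr}A_n\ge q^{sn}\Big(\tfrac12MFq^{n_*-n}-\sum_k|D_k-\epsilon|\Big).
$$

This proves (C.3) once $M\ge4F^{-1}\sum_k|D_k-\epsilon|$.

### C.3. The Hamiltonian

Inequality (C.3) controls only the average over each level. The Hamiltonian turns it into an operator inequality. One part equalises each diagonal block. Two further parts cancel the off-diagonal blocks, as the compensating Hamiltonians of [8, 10] do for states with nondegenerate spectrum.

*Diagonal blocks.* By Lemma C.2, there are Hermitian $X_n,Y_n$ supported on the range of $\Pi_n$ with

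$$
i[Y_n,X_n]=\mu_n\Pi_n-A_n,\qquad\|Y_n\|\le1,\qquad\|X_n\|\le Cq^{sn}.
$$

For a small $\kappa>0$, put

$$
X=\sum_{n\ge1}X_n,\qquad Y=\sum_{n\ge0}Y_n,\qquad O_1=O_0+\kappa X,\qquad O=O_1+\kappa X_0 .
$$

If $\kappa$ is below a suitable constant, then $\frac12O_0\le O_1\le2O_0$. In particular, $O_1$ is invertible on the range of $\Pi$, and $\Pi_0\mathcal D^\dagger(O_1)\Pi_0\ge A_0$. Since $[Y,O_0]=0$,

$$
i[\kappa^{-1}Y,O]=\sum_{n\ge0}(\mu_n\Pi_n-A_n). \tag{C.4}
$$

The constants below do not depend on $\kappa$. We use repeatedly that a block matrix with bounded bandwidth and bounded blocks has bounded norm.

*Blocks between $\Pi_0$ and $\Pi$.* Let $H_1=B+B^\dagger$, where

$$
B=i\,\Pi_0\mathcal D^\dagger(O_1)O_1^{-1}=i\,\Pi_0\Big(\sum_\ell W_\ell^\dagger\,O_1W_\ell O_1^{-1}-\tfrac12\Gamma\Pi\Big)
$$

and $O_1^{-1}$ is extended by zero on the range of $\Pi_0$. By (C.2), $O_1W_\ell O_1^{-1}$ has bandwidth $h$ and bounded blocks. So $\|H_1\|\le C$, and by construction

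$$
\mathcal D^\dagger(O_1)+i[H_1,O_1]=\Pi_0\mathcal D^\dagger(O_1)\Pi_0+\Pi\mathcal D^\dagger(O_1)\Pi. \tag{C.5}
$$

*Blocks between positive levels.* Let

$$
H_2=i\sum_{n,m\ge1,\ n\ne m}\frac{\Pi_n\mathcal D^\dagger(O_0)\Pi_m}{q^{sm}-q^{sn}} .
$$

This operator is Hermitian. By (C.2), it has bandwidth $2h$ and bounded blocks. So $\|H_2\|\le C$, and

$$
\Pi\mathcal D^\dagger(O_0)\Pi+i[H_2,O_0]=\sum_{n\ge1}A_n. \tag{C.6}
$$

Now take $H=\kappa^{-1}Y+H_1+H_2$. Equations (C.4)–(C.6) give

$$
\mathcal L^\dagger(O)\ge\sum_{n\ge0}\mu_n\Pi_n+\kappa\Big(\Pi\mathcal D^\dagger(X)\Pi+i[H_2,X]+\mathcal D^\dagger(X_0)+i[H_1,X_0]\Big).
$$

The first two terms in the parentheses have bandwidth $2h$, and their $(n,m)$ blocks have norm at most $Cq^{s(n+m)/2}$. The last two have bounded norm. The whole parenthesis is therefore at least $-CR$.

Fix $\kappa$ small enough that this error is at most half of the lower bound (C.3). The levels $n\le n_*$ then contribute at least a positive constant times $\mathbb 1-\Pi_{\rm top}$. The remaining levels contribute at least $-CN^s\Pi_{\rm top}$, because $q^{n_*}\asymp N$. This is (C.1), with $\|H\|\le\kappa^{-1}+C$. ∎
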